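# Evaluations versus precision for a class of non-convex and non-smooth optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting an arbitrary convex function from a smooth objective does not slow down the subgradient method. We show that this guarantee does not extend to deterministic methods that observe only function values of finite precision. In dimension $d$, with values accurate to $b$ bits, the work of one subgradient step costs on the order of $d+d^2/b$ evaluations. Our upper and lower bounds agree up to logarithmic factors in $d$, provided that $b\gtrsim\log d$ and the number of steps is polynomial in $d$. By contrast, $O(d)$ evaluations with $O(\log d)$ bits suffice if the objective is smooth or the method is randomized. It follows that, at logarithmic precision, coordinate search is nearly optimal among all deterministic methods for this class. The same construction gives nearly quadratic lower bounds for computing one approximate subgradient of a convex function, and for minimizing it to constant accuracy.

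## 1 Introduction

Many objectives have the form $f=g-h$, where $g$ is smooth and $h$ is convex. Examples include smooth losses with concave penalties and minima of several smooth losses. Khamaru and Wainwright [8] proved that the convex part does not affect the complexity of finding a stationary point. If $g$ is $M$-smooth and the initial optimality gap is $\Delta$, their subgradient method finds a gradient of norm at most $\epsilon$ in $O(T)$ steps, where $T=M\Delta/\epsilon^2$. The lower bound of Carmon et al. [3] shows that this is optimal, even when $h=0$.

Their method needs a subgradient of $h$, which may be unavailable when $h$ is computed by a simulation or an inner solver. For smooth objectives, finite differences replace each gradient by $O(d)$ values of modest precision. It is therefore natural to ask whether the convex part remains free when only such values are available.

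We show that it does not, and we determine its cost. For deterministic methods and $\log d\lesssim b\le d$, the number of evaluations times the number of bits $b$ must be about $d^2T$. A multiscale coordinate search attains this trade-off.

The closest earlier work concerns direct search. Vicente [15] proved an $O(d^2T)$ bound for smooth functions. Dodangeh, Vicente and Zhang [4] showed that no choice of polling directions improves the factor $d^2$ in that bound, while Gratton et al. [5] reduced it to $d$ by randomization. These results concern one family of algorithms. Peng, Tang and Jia [13] study the price of determinism for general algorithms on smooth functions, where finite differences cap the complexity at $O(dT)$. To our knowledge, no lower bound above this order was known for the class in [8] at a precision where finite differences succeed on smooth functions.

Our results also relate to convex optimization from values. Protasov [14] gave a deterministic method that uses nearly $d^2$ exact values, and Kerger [7] proved a nearly matching lower bound at accuracy of order $d^{-1/2}$. Lee, Sidford and Vempala [9] compute an approximate subgradient from nearly $d$ inexact values, using randomization. Our convex lower bounds hold at constant accuracy, and they are caused by finite precision.

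### Overview of our results

- Theorem 1 shows that every deterministic method needs at least a constant times $T\big(d+d^2/(b\log d)\big)$ evaluations.
- Theorem 2 gives a deterministic method that uses $O\big(T(d+d^2\log d/b)\big)$ evaluations.
- Proposition 1 and Corollary 1 compare these bounds with coordinate search, finite differences and random search.
- Corollary 2 gives the consequences for convex functions.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $e_1,\dots,e_d$ for the standard basis. We assume $d\ge2$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 Problem setup

We study unconstrained minimization over the class of [8, Theorem 1].

**Assumption SC:** We have $f=g-h$, where $g:\mathbb R^d\to\mathbb R$ is $M$-smooth, $h:\mathbb R^d\to\mathbb R$ is convex, and $f(0)-\inf f\le\Delta$.

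As in [8], a *gradient* of $f$ at $x$ is any vector $w\in\nabla g(x)-\partial h(x)$. It satisfies
$$f(y)\le f(x)+\langle w,y-x\rangle+\tfrac M2\|y-x\|^2\qquad\text{for all }y.\tag{1}$$
A point is *$\epsilon$-stationary* if some gradient there has norm at most $\epsilon$. It is *strongly $\epsilon$-stationary* if every gradient does. Our lower bound uses the first notion, and our algorithms achieve the second.

**Oracle model:** A method knows the parameters and may evaluate, at arbitrary points, a function $\tilde f$ with
$$\sup_x|\tilde f(x)-f(x)|\le\delta:=2^{-b}\epsilon^2/M.$$
Thus $b$ counts the bits of precision beyond the scale $\epsilon^2/M$ of one descent step. The method's own arithmetic and memory are unrestricted.

Let $Q(d,T,b)$ be the least number of evaluations with which a deterministic method can output an $\epsilon$-stationary point for every such pair $(f,\tilde f)$. Replacing $f(x)$ by $(M/\epsilon^2)f(\epsilon x/M)$ shows that this number depends on $M,\Delta,\epsilon$ only through $T=M\Delta/\epsilon^2$.

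## 3 Main results

### 3.1 Lower bound for deterministic methods

**Theorem 1.** *For each $p\ge1$ there are constants $c_p,C_p>0$ such that, whenever $1\le b<\infty$ and $C_p\le T\le d^p$,*
$$Q(d,T,b)\ \ge\ c_p\,T\Big(d+\frac{d^2}{b\log d}\Big).$$
*This holds even if $g(x)=\frac M2\|x\|^2$, the function $h$ is real-analytic, and $f$ is coercive.*

The proof is in Appendix B.

**Comments:** The hard functions are differentiable, and exact gradient descent solves them in $O(T)$ steps. The difficulty lies in extracting a gradient from their values.

The proof uses a resisting oracle [10] that, as in [7], tracks the volume of convex sets of candidate slopes. It can absorb a query by freezing one component of the slope, which costs a dimension. It can also pass to a more extreme slope, which costs a polynomial factor in volume. The new ingredient is a ladder of intercepts that lets the second operation recover dimensions lost to the first. As a result, the volume cost is paid only once per roughly $d/b$ queries.

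We then chain copies of this construction along hidden directions, in the spirit of [3]. Nesting the chains allows $T$ to exceed $d$; nested hidden paths also appear in [12].

### 3.2 Multiscale coordinate search

The matching algorithm examines blocks of coordinates at rapidly decreasing scales, so that later moves do not invalidate earlier measurements. It is a finite-precision block version of the idea behind lexicographic differentiation [11]. We state it for $M=\epsilon=1$.

---

**Algorithm A: Multiscale coordinate search**

Given $q\in\{1,\dots,d\}$, partition the coordinates into blocks $I_1,\dots,I_q$ of size at most $\lceil d/q\rceil$. Set $\zeta=1/(8\sqrt d)$, $D=128d^2$, $t_j=D^{-j}$ and $x=0$.

1. Set $y_0=x$ and $G=0\in\mathbb R^q$.
2. For $j=1,\dots,q$, set $y_j=y_{j-1}$ and $\Phi_j(y)=\tilde f(y)+(\zeta/t_j)\|y-y_{j-1}\|^2$. While some $y'=y_j\pm t_je_i$ with $i\in I_j$ satisfies $\Phi_j(y')\le\Phi_j(y_j)-\zeta t_j$:
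   - set $y_j=y'$ and $G_j=\big(\tilde f(y_{j-1})-\tilde f(y_j)\big)/\|y_j-y_{j-1}\|$;
   - if $\|G\|\ge1/8$, go to step 4.
3. Return $y_q$.
4. Let $y$ be the current point $y_j$, and form the unit vector
$$\bar e=\sum_{l:\,G_l>0}\frac{G_l}{\|G\|}\,\frac{y_l-y_{l-1}}{\|y_l-y_{l-1}\|}.$$
Let $x$ minimize $\tilde f$ among $y+\bar e/16$ and the $2d$ points $y\pm e_i/16$. Go to step 1.

---

**Theorem 2.** *Let $T\ge1$ and $b\ge14+4\log_2d$. Under Assumption SC, Algorithm A with $q=\min\{d,\lfloor b/\log_2D\rfloor-1\}$ returns a strongly $\epsilon$-stationary point after at most*
$$C\,T\Big(d+\frac{d^2\log d}{b}\Big)$$
*evaluations.*

The proof is in Appendix C.

**Comments:** No Lipschitz bound on $h$ is needed. Wherever both theorems apply, they differ by a factor $O(\log^2d)$. In particular, the smooth rate $O(dT)$ is attained with $O(d\log d)$ bits, and it requires at least a constant times $d/\log d$ bits.

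### 3.3 Consequences for direct search

The next proposition adapts standard arguments [5, 15] to our setting.

**Proposition 1.** *Let $T\ge1$ and $b\ge8+\log_2d$. Under Assumption SC, a strongly $\epsilon$-stationary point is found:*

*(a) by coordinate search, with $O(d^2T)$ evaluations;*

*(b) by finite-difference gradient descent, with $O(dT)$ evaluations, if $h=0$;*

*(c) by random search, with $O(dT)$ evaluations and probability at least $2/3$.*

The proof is in Appendix D. Combining it with Theorem 1 gives the following separation.

**Corollary 1.** *Suppose that $C_p\le T\le d^p$ and $8+\log_2d\le b=O(\log d)$. Then coordinate search is optimal among deterministic methods up to a factor $O(\log^2d)$. Allowing randomization, or removing $h$, reduces the complexity by a factor of order at least $d/\log^2d$.*

### 3.4 Consequences for convex functions

The resisting oracle also shows that a single subgradient is expensive.

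**Corollary 2.** *Let $b\ge1$ be an integer and let $d$ be sufficiently large. Suppose that a deterministic method can evaluate a 1-Lipschitz convex function $h$ on $B$ with error at most $2^{-b}$. Each of the following tasks requires $c\big(d+d^2/(b\log d)\big)$ evaluations in the worst case:*

*(a) finding $\hat u$ such that $h(y)\ge h(0)+\langle\hat u,y\rangle-1/512$ for all $y\in B$;*

*(b) finding $\hat x\in B$ such that $h(\hat x)\le\min_Bh+1/512$.*

The proof is in Appendix D. By part (a), the nearly linear subgradient procedure of [9] has no deterministic counterpart at polylogarithmic precision.

## 4 Discussion

The convex part of a smooth-minus-convex objective is free for subgradient methods and for random search. For deterministic derivative-free methods, it costs a factor of about $1+d/b$.

Three questions remain open. The first is to close the $\log^2d$ gap. The second is to treat $T$ superpolynomial in $d$. The third is whether the lower bound persists when the errors come from a fixed rounding rule, since our proof chooses them adversarially.

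## Appendix A: Technical background

Let $V_k$ be the volume of the unit ball of $\mathbb R^k$, and give the unit sphere its uniform probability measure. We use four classical facts; see [6] for the first and [1] for the others.

- **Grünbaum's inequality.** A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- **Brunn's principle.** For a convex body $K$, the continuous function $z\mapsto\operatorname{vol}(K\cap(2z-K))$ is log-concave. Among parallel sections of a symmetric convex body, the central one has the largest volume.
- **Urysohn's inequality.** The support function of a convex body $K\subset\mathbb R^k$ has spherical mean at least $(\operatorname{vol}K/V_k)^{1/k}$.
- **Concentration.** A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by $t$ or more with probability at most $2e^{-cdt^2}$.

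For a convex body $K\subset B$, define the *depth* of a point and the *floating body* [2] by
$$\operatorname{dep}_K(u)=\inf_{H\ni u}\operatorname{vol}(K\cap H),\qquad K^{[\omega]}=\{u:\operatorname{dep}_K(u)\ge\omega\},$$
where $H$ ranges over closed halfspaces. Depth is continuous in $u$. For $\omega>0$, the set $K^{[\omega]}$ is a compact convex subset of $K$.

**Lemma 1.** *Suppose that $\operatorname{dep}_K(u)>\omega>0$. Given a subspace $A$ and a vector $y$, let*
$$t=\max\{\langle u',y\rangle:\ u'\in K^{[\omega]}\cap(u+A^\perp)\}.$$
*There is a set $H$, either a closed halfspace or $\mathbb R^d$, such that $\operatorname{vol}(K\setminus H)\le e\omega$ and $\langle\cdot,y\rangle\le t$ on $H\cap(u+A^\perp)$.*

*Proof.* The convex set $Z=\{u'\in u+A^\perp:\langle u',y\rangle>t\}$ is disjoint from $K^{[\omega]}$. If it is empty, take $H=\mathbb R^d$. Otherwise, choose a closed halfspace $H\supset K^{[\omega]}$ whose interior misses $Z$.

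The point $u$ is interior to $K^{[\omega]}$, and hence to $H$. Moving a point of $Z\cap H$ slightly toward $u$ would give a point of $Z$ in the interior of $H$. Therefore $Z\cap H$ is empty.

If $K\setminus H$ has positive volume, its centroid lies outside $H$, and so has depth less than $\omega$. By Grünbaum's inequality, that depth is at least $\operatorname{vol}(K\setminus H)/e$. ∎

**Lemma 2.** *Let $d\ge4$, $\operatorname{dep}_K(u)\ge2^{-d-2}V_d$ and $\dim A\le d/2$. For all unit vectors $v$ outside a set of measure $2e^{-cd}$, some $u'\in K\cap(u+A^\perp)$ satisfies $\langle u',v\rangle\ge\gamma:=1/256$.*

*Proof.* Let $\psi(z)=\operatorname{vol}(K\cap(2z-K))$. The set $\{\psi>\psi(u)\}$ is open and convex, so $\psi\le\psi(u)$ on some closed halfspace $H\ni u$. Put $K'=K\cap H$. Parametrizing pairs of points by their midpoint gives
$$\operatorname{vol}(K')^2=2^d\int_{K'}\operatorname{vol}\big(K'\cap(2z-K')\big)\,dz\le2^d\psi(u)\operatorname{vol}(K').$$
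Hence the symmetric body $E=(K-u)\cap(u-K)\subset B$ has volume $\psi(u)\ge4^{-d-1}V_d$.

Let $k=\dim A^\perp\ge d/2$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $V_kV_{d-k}\le2^{d/2}V_d$. Brunn's principle now gives
$$\operatorname{vol}_k(E\cap A^\perp)\ge\operatorname{vol}(E)/V_{d-k}\ge8^{-d}V_k.$$
By Urysohn's inequality, the support function of $E\cap A^\perp$ has mean at least $1/64$ on the unit sphere of $A^\perp$.

The projection of a uniform unit vector onto $A^\perp$ has expected norm at least $k/d\ge1/2$. Thus the support function of $K\cap(u+A^\perp)$ has mean at least $1/128$ on the full sphere. It is 1-Lipschitz, and concentration completes the proof. ∎

## Appendix B: Proof of Theorem 1

Throughout this appendix, $d$ is sufficiently large. A statement holds *for most $v$* if it fails only on a set of unit vectors whose measure tends to zero as $d\to\infty$. This convergence is uniform in the queries and in the parameters $q$ and $S$ below.

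The proof rests on two lemmas. The first hides a common ascent direction of a convex function.

**Lemma 3.** *For each integer $q\ge1$ there are an integer $N$ with*
$$c\Big(d+\frac{d^2}{q\log d}\Big)\le N\le d^2$$
*and a rule that answers adaptively chosen queries $y_1,\dots,y_N\in B$ with numbers $a_1,\dots,a_N\ge0$, such that the following holds. For most $v$, there is a maximum $h$ of finitely many affine functions for which:*

*(a) $h(0)=0$, and $a_i\le h(y_i)\le a_i+2^{-q}$ for every $i$;*

*(b) the slope $u$ of each affine function satisfies $\|u\|\le1$ and $\langle u,v\rangle\ge\gamma$.*

The second lemma chains many such functions. Set $\epsilon_0=\gamma/2$ and $\theta=\gamma/10$. A *piece* is a function $\frac\alpha2\|x-z\|^2+\beta$ with $0<\alpha\le1$. In a minimum of pieces, a piece is *active* at $x$ if it attains the minimum there.

A *$(\kappa,\rho)$-well with exit $v$* is a minimum $\phi$ of finitely many pieces with two properties:

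- **(W1)** We have $\phi(x)\le\frac\kappa2\|x\|^2$, with equality when $\|x\|\ge\rho$.
- **(W2)** If a piece is active at $x$ and its gradient there has norm at most $\epsilon_0$, then $\langle x,v\rangle\ge\theta\rho$.

The concave function $\phi-\frac12\|\cdot\|^2$ attains its minimum over $\rho B$ on the boundary. Hence every well satisfies
$$\phi(x)\ge\tfrac\kappa2\|x\|^2-\tfrac12\rho^2.\tag{2}$$

**Lemma 4.** *Fix an integer $L\ge0$, and let $q,N$ be as in Lemma 3. For an integer $1\le S\le\sqrt d$, define*
$$\kappa_0=\tfrac12,\qquad\rho_0=5,\qquad\kappa_{l+1}=\frac{\kappa_l}2,\qquad\rho_{l+1}=\frac{20\sqrt S\,\rho_l}{\kappa_l\theta}.$$
*There is a rule for answering $S^LN$ adaptively chosen queries in $\mathbb R^d$ such that, for most $v$, some $(\kappa_L,\rho_L)$-well with exit $v$ matches every answer within $\delta_0:=5\cdot2^{-q}$.*

These lemmas are proved in Appendices B.1 and B.2. We first deduce the theorem.

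**Choice of parameters:** By scaling, take $M=1$ and $\epsilon=\epsilon_0$. Let $q$ be the least integer with $3\delta_0\le\delta$, so that $q\le b+C$. Let $L=\lceil2p\rceil$. Then $\rho_L^2=C'S^L$, where $C'\ge25$ depends only on $p$.

Choose the largest integer $S$ with $\rho_L^2\le\Delta=T\epsilon_0^2$. If $C_p$ is large enough, then $d$ is large, $1\le S\le T^{1/L}\le\sqrt d$, and $S^L\ge2^{-L}\Delta/C'$. It therefore suffices to defeat any method that makes at most $S^LN$ queries.

**The hard function:** We may assume that the method never repeats a query. Run it against the rule of Lemma 4, padding the queries if necessary, and let $\hat x$ be its output.

Half of the sphere satisfies $\langle\hat x,v\rangle\le0$, so some such $v$ is the exit of a matching well $\phi=\min_i\pi_i$. Let $\pi_1$ be active at $\hat x$. By (W2), $\|\nabla\pi_1(\hat x)\|>\epsilon_0$.

Lower $\pi_1$ by $\delta_0$, so that it is the only active piece at $\hat x$. Using the modified pieces, set
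$$f=-\mu\log\sum_ie^{-\pi_i/\mu}.$$
The function $\frac12\|x\|^2-f(x)$ is a log-sum-exp of convex polynomials, so it is convex and real-analytic. For small $\mu>0$, we have $\phi-2\delta_0\le f\le\phi$ and $\|\nabla f(\hat x)\|>\epsilon_0$.

By (W1) and (2), $f$ is coercive and $f(0)-\inf f\le\rho_L^2/2+2\delta_0\le\Delta$. Every answer is within $3\delta_0\le\delta$ of $f$. Define $\tilde f$ by the answers at the queried points and by $f$ elsewhere. The method fails on the admissible pair $(f,\tilde f)$. ∎

### B.1 Proof of Lemma 3

The value $N=\lfloor d/2\rfloor$ is always attainable. Answer zero to every query, apply Lemma 2 with $K=B$, $u=0$ and $A$ the span of the queries, and take $h$ linear. It remains to attain
$$N=\Big\lfloor\frac{md}{5\log_2d}\Big\rfloor\qquad\text{when}\qquad m:=\Big\lfloor\frac d{4(q+1)}\Big\rfloor\ge1.$$
The better of these two choices gives the stated bound. Put $\omega_s=\frac12V_d(6N^2)^{-s}$.

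**Witnesses:** The rule maintains a finite collection of *witnesses*. Each consists of a slope $u$, a convex body $K\subset B$, an integer generation $s\ge0$, and a ladder
$$(A_1,\tau_1),\dots,(A_J,\tau_J),\qquad J\ge1.$$
Here $\{0\}=A_0\subset A_1\subset\dots\subset A_J$ are subspaces and $1=\tau_0>\tau_1>\dots>\tau_J\ge0$. Each gap has the form $\tau_{j-1}-\tau_j=2^{-k_j}$ for an integer $k_j\ge0$.

The affine function of the witness is $\langle u,\cdot\rangle-\tau_J$, and it will never change. Initially there is one witness, the *root*, with $u=0$, $K=B$, $s=0$ and ladder $(\{0\},0)$.

**The answering rule:** On receiving $y=y_n$, perform four steps.

1. *Bid.* For each witness and each $1\le j<J$, let $u_j^*$ maximize $\langle\cdot,y\rangle$ over $K^{[\omega_{s+1}]}\cap(u+A_j^\perp)$. Rung $j$ bids $\langle u_j^*,y\rangle-\tau_j$. The last rung bids $\langle u,y\rangle-\tau_J$. The answer $a_n$ is the largest bid over all witnesses and rungs.
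2. *Assign.* Fix a winning bid. If it comes from a last rung, its witness *owns* the query. If it comes from a rung $j<J$, create a new witness to own the query. The new witness has slope $u_j^*$, a copy of the bidder's current body $K$, generation $s+1$, and ladder $(A_l+\mathbb Ry,\tau_l)_{1\le l\le j}$.
3. *Cut.* For every witness that existed before this round, intersect $K$ with the sets given by Lemma 1 for $A_1,\dots,A_{J-1}$. Compute all of these from the body at the start of the round, with $\omega=\omega_{s+1}$. Replace $A_J$ by $A_J+\mathbb Ry$.
4. *Split.* If $m$ divides $n$, replace the last rung of every witness by the two rungs $\big(A_J,\frac12(\tau_{J-1}+\tau_J)\big)$ and $(A_J,\tau_J)$.

The last rung of the root bids zero, so $a_n\ge0$. The affine function of the owner of $y_n$ takes the value $a_n$ at $y_n$.

**Invariants:** After round $n$, every witness satisfies the following.

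- **(I1)** $\langle u',y_i\rangle-\tau_j\le a_i$ for all $i\le n$, all $0\le j\le J$, and all $u'\in K\cap(u+A_j^\perp)$.
- **(I2)** $s+J\le1+\lfloor n/m\rfloor$.
- **(I3)** $\operatorname{dep}_K(u)\ge\big(1-\frac n{2N}\big)\omega_s$.
- **(I4)** $\dim A_j\le s+mk_j$ for $1\le j<J$, and $\dim A_J\le s+mk_J+(n\bmod m)$.
- **(I5)** $\tau_j-\tau_J\le\tau_{j-1}-\tau_j$ for $1\le j\le J$.

All five hold initially. By (I3), the depth of $u$ exceeds $\omega_{s+1}$, so the bids and cuts are well defined. We now check that each round preserves them.

*Proof of (I1).* The case $j=0$ holds because $\langle u',y_i\rangle-1\le0\le a_i$. For an existing witness, the old inequalities persist because the sets only shrink. The new inequality follows from Lemma 1 when $j<J$, and from $y\in A_J$ when $j=J$.

For a witness created from rung $j$, and for $l\le j$, we have
$$u_j^*+(A_l+\mathbb Ry)^\perp\subset u+A_l^\perp.$$
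Hence it inherits the old inequalities. On the left-hand set, we also have $\langle u',y\rangle-\tau_l\le\langle u_j^*,y\rangle-\tau_j=a_n$. Finally, a split only adds a weaker copy of the last rung's inequalities.

*Proof of (I2).* A new witness has generation one larger than its bidder, and a ladder at least one shorter. A split lengthens each ladder by one.

*Proof of (I3).* By (I2), an existing witness receives at most $N$ cuts in a round. They remove volume at most $Ne\omega_{s+1}\le\omega_s/(2N)$, and its depth falls by at most that amount. A new witness has depth at least $\omega_{s+1}$ by construction.

*Proof of (I4).* For an existing witness, only the last subspace grows, by at most one dimension. For a new witness, the extra dimension is covered by the increase in $s$. Just before a split, $\dim A_J\le s+mk_J+m$, and both resulting rungs have exponent $k_J+1$.

*Proof of (I5).* Truncating a ladder increases its last intercept, which preserves the inequality. A split inserts a midpoint, for which equality holds.

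**Constructing the function:** After round $N$, add the query $y_0=0$ with $a_0=0$, owned by the root. Fix $0\le i\le N$ and consider the owner of $y_i$. Let $j\ge0$ be the smallest index with $\tau_j-\tau_J\le2^{-q}$. If $j\ge1$, then (I5) gives
$$2^{-q}<\tau_{j-1}-\tau_J\le2\cdot2^{-k_j},$$
so $k_j\le q$.

By (I2), $s\le N/m\le d/(5\log_2d)$. Whether or not $j=0$, invariant (I4) therefore yields
$$\dim(A_j+\mathbb Ry_i)\le s+m(q+1)+1\le d/2.$$
Since $6N^2\le d^5$, invariant (I3) yields $\operatorname{dep}_K(u)\ge\omega_s/2\ge2^{-d-2}V_d$.

Apply Lemma 2 and a union bound over $i$. For most $v$, we can choose for every $i$ a slope
$$u_i\in K\cap\big(u+(A_j+\mathbb Ry_i)^\perp\big)\qquad\text{with}\qquad\langle u_i,v\rangle\ge\gamma.$$
Put $\ell_i=\langle u_i,\cdot\rangle-\tau_J$. Then $\ell_i(y_i)=a_i$ and $\ell_i(0)\le0$. By (I1), $\ell_i(y_n)\le a_n+2^{-q}$ for every $n$. The function $h=\max_i\ell_i$ has the required properties. ∎

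### B.2 Proof of Lemma 4

We use induction on $L$.

**Base case:** If $\|x\|\le5$, pass $x/5$ to the rule of Lemma 3, receive $a$, and answer $\min\{\frac14\|x\|^2,\frac12\|x\|^2-5a-1\}$. Otherwise, pass the origin and answer $\frac14\|x\|^2$. For most $v$, Lemma 3 supplies a function $h$, and we set
$$\phi(x)=\min\big\{\tfrac14\|x\|^2,\ \tfrac12\|x\|^2-5h(x/5)-1\big\}.$$
Since $|5h(x/5)|\le\|x\|$, property (W1) holds, and the answers are accurate within $\delta_0$.

The first piece is active only when $\|x\|\ge1/2$, where its gradient has norm at least $1/4$. Every other piece has gradient $x-u$ with $\langle u,v\rangle\ge\gamma$. If $\|x-u\|\le\epsilon_0$, then $\langle x,v\rangle\ge\gamma/2=\theta\rho_0$. This proves (W2).

**Chaining the wells:** Assume the claim for $L$. Write $\kappa=\kappa_L$ and $\rho=\rho_L$, and set
$$r=\theta\rho,\qquad\lambda=\frac{2\rho}{\kappa\theta},\qquad\Lambda=\lambda\sqrt S.$$
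Then $\rho_{L+1}=10\Lambda$, $\kappa\lambda r=2\rho^2$ and $\kappa\lambda\ge2\rho\ge10$. Put $\lambda_k=\lambda$ for $k<S-1$, and $\lambda_{S-1}=\Lambda$.

Divide the queries into stages $k=0,\dots,S-1$, each of length $S^LN$. Stage $k$ starts with a quadratic $P_k$ that has Hessian $\kappa I$ and minimizer $z_k$. Initially $P_0(x)=\frac\kappa2\|x\|^2$.

During stage $k$, pass each query $x$ as $x-z_k$ to a fresh copy of the level-$L$ rule. At the end of the stage, choose a direction $v_k$ that is the exit of a matching well $\phi_k$ and that satisfies
$$|\langle x-z_k,v_k\rangle|<r/2\tag{3}$$
for $x=0$ and for every query $x$ so far with $\|x\|<10\Lambda$. Then define
$$f_k(x)=\phi_k(x-z_k)+\min P_k,\qquad P_{k+1}(x)=P_k(x)-\kappa\lambda_k\big(\langle x-z_k,v_k\rangle-r/2\big).$$
Thus $z_{k+1}=z_k+\lambda_kv_k$. Finally, put $f_S=P_S$ and
$$\phi(x)=\min\Big\{\tfrac\kappa4\|x\|^2,\ \min_{0\le k\le S}f_k(x)-\kappa\Lambda^2\Big\}.\tag{4}$$
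A query in stage $k$ is answered by formula (4), omitting $f_{k+1},\dots,f_S$ and replacing $\phi_k(x-z_k)$ by the answer of the level-$L$ rule.

**Existence of the directions:** Condition (3) at $x=0$ gives $\|z_{k+1}\|^2\le\|z_k\|^2+2\lambda_k^2$. Inductively, $\|z_k\|\le2\Lambda$ for all $k\le S$.

Thus (3) involves polynomially many vectors of norm at most $12\Lambda$. The ratio $r/\Lambda$ is at least $d^{-1/4}$ times a constant depending on $L$. By concentration and the induction hypothesis, most directions are admissible at each stage. No answer depends on the last direction $v=v_{S-1}$, so the construction works for most $v$.

**Accuracy of the answers:** By (W1) and (2),
$$P_k-\rho^2/2\le f_k\le P_k,\qquad\text{and}\qquad f_k(x)=P_k(x)\ \text{ when }\|x-z_k\|\ge\rho.\tag{5}$$
If $x$ satisfies (3), then $\|x-z_{k+1}\|\ge\lambda-r/2\ge\rho$. Consequently,
$$f_{k+1}(x)=P_{k+1}(x)>P_k(x)\ge f_k(x).$$
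Later stages therefore do not change (4) at earlier queries of norm less than $10\Lambda$.

Taking $x=0$ also shows that $P_k(0)\ge0$, and hence $P_k(x)\ge\frac\kappa2\|x\|^2-2\kappa\Lambda\|x\|$. For $\|x\|\ge10\Lambda$, it follows that
$$f_k(x)-\kappa\Lambda^2-\tfrac\kappa4\|x\|^2\ge4\kappa\Lambda^2-\rho^2/2>0.$$
So the omitted stages do not affect distant queries either, and all answers are accurate within $\delta_0$. The same inequality proves (W1) for $\phi$.

**Verification of (W2):** Suppose that a piece of (4) is active at $x$ and has gradient of norm at most $\epsilon_0$ there.

It cannot be $\frac\kappa4\|x\|^2$. Since $f_0\le P_0$, that piece is active only when $\|x\|\ge2\Lambda$, where its gradient has norm at least $\kappa\Lambda\ge10$.

It cannot come from $f_k$ with $k<S$. In that case, (W2) for $\phi_k$ gives $\langle x-z_k,v_k\rangle\ge r$. Then (5) gives $f_{k+1}(x)\le P_k(x)-\rho^2<f_k(x)$, so the piece is not active.

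Hence the piece comes from $P_S$, and $\|x-z_S\|\le\epsilon_0/\kappa\le\Lambda/4$. By (3) at the origin, $\langle z_S,v\rangle\ge\Lambda-r/2\ge3\Lambda/4$. Therefore $\langle x,v\rangle\ge\Lambda/2\ge\theta\rho_{L+1}$. ∎

## Appendix C: Proof of Theorem 2

We take $M=\epsilon=1$. The choice of $q$ ensures that $\delta\le D^{-q-1}$. A *round* runs from step 1 to step 3 or step 4.

**Cost of a round:** Let $n_j$ be the number of moves accepted in block $j$, and put $s_j=y_j-y_{j-1}$. If $n_j>0$, then $s_j\ne0$, and the acceptance rule gives
$$G_j\|s_j\|\ge n_j\zeta t_j+(\zeta/t_j)\|s_j\|^2.$$
It follows that
$$G_j\ge2\zeta\sqrt{n_j}\qquad\text{and}\qquad G_j\ge\zeta\|s_j\|/t_j.\tag{6}$$
Before the last accepted move, $\|G\|<1/8$. Hence $\sum_jn_j<1+d/4\le d$. A round therefore makes at most $2d$ polls of a block and uses $O(d\lceil d/q\rceil)$ evaluations.

**Transferring measurements between scales:** Let $y$ be the last point reached in step 2, and let $w$ be any gradient of $f$ at $y$. For every block $j$ visited in the round, $\tilde f(y)\le\tilde f(y_j)$ and $\|y-y_j\|\le dt_j/D$.

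If $t_j\le\|z\|\le dt_j$, inequality (1) gives
$$
\begin{aligned}
\tilde f(y_j+z)-\tilde f(y_j)&\le\langle w,z\rangle+\|w\|\,dt_j/D+2\|z\|^2+2\delta\\
&\le\langle w,z\rangle+\xi(1+\|w\|)\|z\|,
\end{aligned}\tag{7}
$$
where $\xi=4d/D=1/(32d)$.

**Stationarity at termination:** Suppose that the round reaches step 3. For $i\in I_j$, both final trials in direction $e_i$ were rejected, so
$$\tilde f(y_j\pm t_je_i)-\tilde f(y_j)>-2\zeta t_j-2\zeta|(s_j)_i|.$$
By (7), $|w_i|\le2\zeta+2\zeta|(s_j)_i|/t_j+\xi(1+\|w\|)$. Taking norms and using (6), we obtain
$$\|w\|\le2\zeta\sqrt d+2\|G\|+\xi\sqrt d\,(1+\|w\|)\le\tfrac12+\tfrac1{32}(1+\|w\|).$$
Thus every gradient at the returned point has norm less than one.

**Descent in the other rounds:** Suppose that the round reaches step 4. Applying (7) with $z=-s_j$ for each non-zero $s_j$ gives
$$\langle w,\bar e\rangle\le-\|G\|+\xi\sqrt d\,(1+\|w\|).$$
If $\|w\|\le\sqrt d$, the right side is at most $-1/16$. Otherwise, some coordinate satisfies $|w_i|>1$.

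In either case, (1) shows that one of the trial points has value at most $f(y)-1/512$. The round therefore lowers $\tilde f(x)$ by at least $1/512-2\delta\ge1/1024$.

The total decrease of $\tilde f$ is at most $T+2\delta$, so there are $O(T)$ rounds. Since $q\ge\min\{d,b/(3\log_2D)\}$, the stated bound follows. ∎

## Appendix D: Proofs of Proposition 1 and Corollary 2

### D.1 Proof of Proposition 1

Take $M=\epsilon=1$, so that $\delta\le1/(256d)$.

**Coordinate search:** Let $t=1/(2\sqrt d)$. Move from $x$ to $x\pm te_i$ whenever this lowers $\tilde f$ by at least $t^2/2$. There are $O(dT)$ moves, and each poll costs at most $2d$ evaluations. When no move is available, (1) gives $|w_i|\le t+2\delta/t\le2t$ for every gradient $w$ and every $i$. Hence $\|w\|\le1$.

**Finite differences:** If $h=0$, forward differences with step $t=1/(8\sqrt d)$ have error at most $t/2+2\delta/t\le t$ in each coordinate. The resulting estimate $\hat w$ is therefore within $1/8$ of the gradient. Stop if $\|\hat w\|\le3/4$. Otherwise, move to $x-\hat w$, which lowers $f$ by at least $\frac12\|\hat w\|^2-\frac18\|\hat w\|\ge3/16$.

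**Random search:** Draw a uniform unit vector $v$, and move to the best of $x$ and $x\pm tv$ according to $\tilde f$, where $t=1/(2\sqrt d)$. This never increases $\tilde f$, and $\mathbb E|\langle w,v\rangle|\ge t\|w\|$.

If some gradient at $x$ has norm greater than one, (1) gives an expected decrease of at least $t^2/2-2\delta\ge1/(16d)$. The expected number of such iterates is thus at most $16d(T+1)$. By returning a uniformly chosen iterate among the first $\lceil48d(T+1)\rceil$, we succeed with probability at least $2/3$. ∎

### D.2 Proof of Corollary 2

Run a method with fewer than $N$ queries against the rule of Lemma 3, with $q=b$. Every resulting function $h$ is 1-Lipschitz and satisfies $h(0)=0$ and $h(-v)\le-\gamma=-1/256$.

For part (a), choose an admissible $v$ with $\langle\hat u,v\rangle\le0$. The required inequality then fails at $y=-v$. For part (b), submit $\hat x$ as one more query. Then $h(\hat x)\ge0\ge\min_Bh+\gamma$. ∎
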